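# Limits of Linear Peer Prediction for Spike Trains

Claude

*Autonomous unpublished manuscript*

Peer prediction estimates the firing rate of a neuron from the past and future spikes of other cells. With a linear model and the quadratic valuation Q, the fit requires only correlograms. We ask whether such a fit can ever be the best possible prediction. For stationary spike trains with finite second moments and a gaussian kernel, we prove that it can be optimal for all cells only if each cell is predicted from at most one peer. The same holds for all kernels that are not band-limited, provided correlations up to third order are summable. For the gaussian kernel and bounded autocorrelograms, we bound from below the gain in Q available to nonlinear prediction. When cells have a refractory period, the bound can be evaluated from correlograms. At fixed weights and modulation depth it decays like $e^{-CN^2}$, where $N$ is the number of spikes per kernel width, and we show that the exponent $N^2$ is correct. We also construct populations of any size for which linear prediction with a band-limited kernel is exactly optimal.

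## 1 Introduction

Harris, Csicsvari, Hirase, Dragoi, and Buzsáki (2003) studied cell assemblies by predicting each neuron from the smoothed spike trains of its peers. Itskov, Curto, and Harris (2008) showed that if the link function is the identity and log likelihood is replaced by the quadratic valuation Q, the weights solve a linear system built from cross-correlograms. They also argued that Q is consistent when the fitted family contains the true model. This raises a question: for which populations does the linear family contain the truth, so that no other use of the peers could improve on it?

Related settings suggest that there should be many. Gaussian signals have linear conditional means, whatever their covariance. Hawkes (1971) processes have rates that are exactly linear in the past. For finite vectors of counts, Poisson conditional laws are restrictive (Besag, 1974), but the restrictions ease when only means are specified. In the work closest to ours, Lu and Sun (2025) find that two parametric families of linear conditional count models are seldom compatible with a joint law, whereas linear conditional means alone have many more solutions.

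We show that for spike trains in continuous time, the means alone produce an obstruction. If two cells predict each other linearly through a gaussian kernel, neither cell's rate can be modulated in time by the other cells or by behavior. No assumption is made on the conditional spiking law. Section 3 proves this, extends the restriction on connectivity to other kernels, and gives a quantitative bound. Section 4 constructs examples that mark the limits of these results.

## 2 Linear Peer Prediction

A *population* consists of jointly stationary point processes $s_1,\dots,s_n$ on $\mathbb R$ in which no two spikes coincide. We assume rates $r_\alpha>0$ and second moments $v_\alpha=\mathbb E\,s_\alpha([0,1))^2<\infty$. The correlogram $c_{\alpha\beta}(I)$ is the expected number, per unit time, of pairs of distinct spikes of cells $\alpha$ and $\beta$ with lag in $I$.

Let $\mathcal F_\alpha$ be the σ-field generated by the cells other than $\alpha$ and by any stationary covariates, such as position. A *predictor* for cell $\alpha$ is a process $\lambda(t)$ obtained by time-shifting a square-integrable $\mathcal F_\alpha$-measurable variable. Its expected valuation is

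$$\bar{\mathrm Q}_\alpha(\lambda)=\mathbb E\Big[-\int_0^1\lambda^2\,dt+2\int_0^1\lambda\,ds_\alpha\Big].$$

**Definition.** *The defect of a predictor $\lambda_\alpha$ is*

$$\Delta_\alpha=\sup_f\ \bar{\mathrm Q}_\alpha(\lambda_\alpha+f)-\bar{\mathrm Q}_\alpha(\lambda_\alpha),$$

*where $f$ ranges over bounded predictors. The predictor is exact if $\Delta_\alpha=0$.*

If $\Delta_\alpha<\infty$, there is a predictor $d_\alpha$ such that (see appendix A)

$$\mathbb E[s_\alpha\mid\mathcal F_\alpha]=(\lambda_\alpha+d_\alpha)\,dt,\qquad \Delta_\alpha=\mathbb E\,d_\alpha(0)^2. \tag{2.1}$$

The linear model is

$$\lambda_\alpha=\bar\lambda_\alpha+\sum_{\beta\ne\alpha}k_{\alpha\beta}*s_\beta , \tag{2.2}$$

with constants $\bar\lambda_\alpha$. Itskov et al. (2008) take $k_{\alpha\beta}=w_{\alpha\beta}\phi_\sigma$, where $\phi_\sigma$ is typically the gaussian density of width $\sigma$. We write $\phi=\phi_1$.

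We allow any real kernels with $\|k\|_W<\infty$, where $\|k\|_W$ is the sum of the suprema of $|k|$ over the cells of the integer grid. The same norm is used in two variables. Fourier transforms are $\hat k(\omega)=\int k(t)e^{-i\omega t}dt$, and $k$ is *band-limited* if $\hat k$ has compact support. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Limits on Linear Prediction

**3.1 A Constraint on Two Cells.** Let $\mathcal G$ be generated by cells $3,\dots,n$ and the covariates. Consider

$$\lambda_1=u_1+a*s_2,\qquad \lambda_2=u_2+w\,b*s_1, \tag{3.1}$$

where $a,b$ are kernels, $w\in\mathbb R$, and $u_1,u_2$ are arbitrary $\mathcal G$-measurable predictors. Put

$$m_i=\mathbb E[s_i\mid\mathcal G],\qquad x_i=s_i-m_i,\qquad p=a*b.$$

When $\Delta_i$ is finite, $m_i$ has a square-integrable density by equation 2.1.

As in canonical correlation analysis (Hotelling, 1936), the product of two mutual regression operators is symmetric with respect to the covariance. Here that product is convolution with $p$, which is time invariant. But the conditional covariance of a spike train contains the term $m_2(t)\delta(t-u)$, which varies in time whenever $m_2$ does. The next lemma, proved in appendix B, measures this conflict. We write $\langle H,\mu\otimes\nu\rangle=\iint H(t,u)\,\mu(dt)\,\nu(du)$.

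**Lemma 1.** *Suppose $\Delta_1,\Delta_2<\infty$. Let $J(t,u)=-J(u,t)$ with $\|J\|_W<\infty$, and let*

$$H(t,u)=\tfrac12\int p(\tau)\,[J(t+\tau,u)-J(t,u+\tau)]\,d\tau,$$

*so that*

$$\hat H(\omega_1,\omega_2)=\tfrac12\big(\hat p(-\omega_1)-\hat p(-\omega_2)\big)\hat J(\omega_1,\omega_2). \tag{3.2}$$

*Then*

$$\mathbb E\,\big|\mathbb E[\langle H,x_2\otimes x_2\rangle\mid\mathcal G]\big|\le 2\|b\|_1\|J\|_W\big(\sqrt{v_1\Delta_2}+\sqrt{v_2\Delta_1}\big).$$

We apply this to functions concentrated near the diagonal. Fix a real, even Schwartz function $h$ with $h(0)=1$ and $\hat h$ supported in $1\le|\omega|\le2$. For a Schwartz function $g$ and $\Omega\ge1$, let

$$H_\Omega(t,u)=g\Big(\frac{t+u}2\Big)h\big(\Omega(t-u)\big).$$

In the coordinates $\xi=\omega_1+\omega_2$ and $\omega=(\omega_1-\omega_2)/2$, its transform is $\hat g(\xi)\hat h(\omega/\Omega)/\Omega$. If $t_j$ are the spike times of cell 2, then

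$$\mathbb E[\langle H_\Omega,x_2\otimes x_2\rangle\mid\mathcal G]=\int g\,m_2\,dt+\mathbb E\Big[\sum_{j\ne l}H_\Omega(t_j,t_l)\Bigm|\mathcal G\Big]-\langle H_\Omega,m_2\otimes m_2\rangle .$$

Thus, whenever $H_\Omega$ arises from some $J$ as in lemma 1,

$$\begin{aligned}\mathbb E\Big|\int g\,m_2\,dt\Big|\le{}&\|g\|_1\int|h(\Omega\tau)|\,c_{22}(d\tau)+\frac{\|g\|_1\|h\|_1}{\Omega}\,\mathbb E\,m_2(0)^2\\&+2\|b\|_1\|J\|_W\big(\sqrt{v_1\Delta_2}+\sqrt{v_2\Delta_1}\big).\end{aligned}\tag{3.3}$$

**3.2 Exact Models and Pairs.** We say that a population has *summable correlations* if it has finite third moments and its joint factorial cumulants of orders two and three have densities $\kappa_{\alpha\beta}$ and $\kappa_{\alpha\beta\gamma}$ that are integrable in the lags. Conditions of this kind are standard in spectral analysis (Brillinger, 1972).

**Proposition 1.** *Suppose model 2.2 is exact for every cell, and assume one of the following:*

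*(i) For each nonzero kernel, $|\hat k_{\alpha\beta}(\omega)|$ is strictly decreasing for large $\omega$.*

*(ii) No nonzero kernel is band-limited, and the population has summable correlations.*

*Then the cells split into disjoint pairs and singletons, with $k_{\alpha\beta}=0$ unless $\{\alpha,\beta\}$ is one of the pairs.*

Case (i) includes gaussian, exponential, and alpha-function kernels. Case (ii) includes all kernels with finite support or exponential decay.

**Proof.** We will use the following observation twice.

(∗) *If $z=s_\gamma+\sum_\beta\ell_\beta*s_\beta+\mathrm{const}$ with $\ell_\beta\in L^1$, and $k$ is a nonzero kernel of the model, then the spectral measure of $k*z$ has unbounded support.*

In case (i), $\hat k$ has no zeros at high frequency. If (∗) failed, $z$ would have bounded spectrum and would equal a smoothed copy of itself, which is impossible because $z$ has atoms. In case (ii), the Riemann-Lebesgue lemma shows that $k*z$ has spectral density $|\hat k(\omega)|^2(r_\gamma+o(1))$ as $|\omega|\to\infty$.

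Assume $k_{12}\ne0$. We must show that $k_{21}\neq0$ and that $k_{1\gamma}=k_{2\gamma}=0$ for $\gamma\ge3$. Use equation 3.1 with $a=k_{12}$, $b=k_{21}$, and $w=1$. Exactness gives $m_1=u_1+a*m_2$ and $m_2=u_2+b*m_1$. Hence

$$y:=x_2-p*x_2=s_2-p*s_2-u_2-b*u_1$$

has the form required in (∗).

*Step 1: $p$ is not band-limited.* Write $x(f)=\int f\,dx$ for a real Schwartz function $f$. Conditioning on $\mathcal F_1$ for the first equality and on $\mathcal F_2$ for the second,

$$\mathbb E\big[(a*x_2)(f)^2\big]=\mathbb E\big[x_1(f)\,(a*x_2)(f)\big]=\mathbb E\big[x_1(f)\,(p*x_1)(f)\big].$$

If $p$ were band-limited, then $a*x_2$, and hence $a*y$, would have bounded spectrum. This contradicts (∗). In particular $b\ne0$, so the two cells play symmetric roles.

*Step 2: $u_1$ is constant in time.* In case (i), $|\hat p|$ is even and eventually strictly decreasing. Take $\hat g$ smooth with compact support in $\mathbb R\setminus\{0\}$. On the support of $\hat H_\Omega$ we have $\omega_1^2-\omega_2^2=2\omega\xi\ne0$. For large $\Omega$, the multiplier in equation 3.2 therefore has no zero there.

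Wiener's lemma states that if the transform of a finite measure has no zero on a compact set, its reciprocal agrees on that set with the transform of an $L^1$ function (see Rudin, 1962). Convolving this function with $H_\Omega$ gives an antisymmetric $J$ with $\|J\|_W<\infty$ that satisfies equation 3.2.

The last term of inequality 3.3 is zero. The other two vanish as $\Omega\to\infty$, the first by dominated convergence and $c_{22}(\{0\})=0$. Thus $\int g\,m_2\,dt=0$ for every such $g$. The spectral measure of $m_2$ is then concentrated at zero, so $m_2$ is constant in time. The same holds for $m_1$, and hence for $u_1=m_1-a*m_2$.

In case (ii), fix $\gamma\ge3$ and let $\Phi(\omega_1,\omega_2)$ be the bispectrum of $(y,y,s_\gamma)$, which is continuous and symmetric. Filtering $J$ in both variables preserves its antisymmetry, so lemma 1 also gives $\mathbb E[\langle H,y\otimes y\rangle\mid\mathcal G]=0$. Multiply by a centered linear statistic of $s_\gamma$ and take expectations. Since $J$ is an arbitrary antisymmetric test function,

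$$\big(\hat p(\omega_1)-\hat p(\omega_2)\big)\,\Phi(\omega_1,\omega_2)=0. \tag{3.4}$$

The bispectrum of $(s_2,s_2,s_\gamma)$ is $\hat\kappa_{22\gamma}(\omega_1,\omega_2)+\hat\kappa_{2\gamma}(\omega_1+\omega_2)$. Every other term of $\Phi$ is a bounded function times the transform of an $L^1$ filter at $\omega_1$ or $\omega_2$. Therefore

$$\Phi(\omega,\xi-\omega)\to\hat\kappa_{2\gamma}(\xi)\qquad\text{as }\omega\to\infty .$$

If $\hat\kappa_{2\gamma}(\xi)\neq0$ for some $\xi\neq0$, equation 3.4 gives $|\hat p(\omega)|=|\hat p(\omega-\xi)|$ for all large $\omega$. An eventually periodic function that tends to zero is eventually zero, contradicting step 1.

So $\kappa_{2\gamma}=0$, and likewise $\kappa_{1\gamma}=0$, for all $\gamma\ge3$. Then $u_1=\mathbb E[s_1-a*s_2\mid\mathcal G]$ is uncorrelated with $s_3,\dots,s_n$. Being an affine function of them, it is constant.

*Step 3.* For $\gamma\ge3$, exactness of cell $\gamma$ gives

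$$u_1-\mathbb E[u_1\mid\mathcal F_\gamma]=k_{1\gamma}*(s_\gamma-\lambda_\gamma).$$

The left side is constant in time, so $k_{1\gamma}=0$ by (∗). By symmetry $k_{2\gamma}=0$. □

**3.3 A Lower Bound on the Defect.** For the gaussian kernel, the obstruction can be quantified. Define the *modulation depth* of cell 2 as

$$\varepsilon=\frac{\sigma}{r_2}\,\mathbb E\,\big|(\phi_\sigma'*m_2)(0)\big|.$$

It measures the relative change, over one kernel width, in the smoothed rate of cell 2 as predicted from $\mathcal G$. Note that $\varepsilon\le\|\phi'\|_1<1$.

**Proposition 2.** *Let $\lambda_1=u_1+w_{12}\,\phi_\sigma*s_2$ and $\lambda_2=u_2+w_{21}\,\phi_\sigma*s_1$, where $u_1,u_2$ are arbitrary $\mathcal G$-measurable predictors. Suppose $\varepsilon>0$, and let $A$ satisfy*

$$\mathbb E\lambda_2(0)^2\le Ar_2,\qquad c_{ii}([-\tau,\tau])\le2Ar_i\tau\quad(\tau>0,\ i=1,2).$$

*Then*

$$\frac{\Delta_1}{r_1}+\frac{\Delta_2}{r_2}\ \ge\ \frac c\sigma\,\min\Big(1,\frac{w_{12}^2r_2}{r_1}\Big)\,\varepsilon^2\exp\Big(-C\,\frac{A^2\sigma^2}{\varepsilon^2}\Big). \tag{3.5}$$

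Since the offsets are arbitrary, the bound also applies when place fields or nonlinear functions of the other cells are added to the model.

**Proof.** Rescale time so that $\sigma=1$. We may assume that $w_{12}\ne0$ and that both defects are finite. Replacing $A$ by $\max(A,\varepsilon)$ affects only $c$, so assume $A\ge\varepsilon$. If $\Delta_2>Ar_2$, the claim is immediate. Otherwise, equation 2.1 gives $\mathbb E\,m_2(0)^2\le4Ar_2$.

Take $a=w_{12}\phi$, $b=\phi$, $w=w_{21}$, and $g=\phi'$. The multiplier in equation 3.2 is $-w_{12}e^{-\omega^2-\xi^2/4}\sinh(\omega\xi)$. Hence $H_\Omega$ arises from the antisymmetric function with transform

$$\hat J=-\frac{i}{w_{12}\,\Omega\,\omega}\,\hat h(\omega/\Omega)\,e^{\omega^2-\xi^2/4}\,\frac{\omega\xi}{\sinh(\omega\xi)} .$$

The function $z/\sinh z$ has bounded derivatives of all orders, and $\Omega\le|\omega|\le2\Omega$ on the support of $\hat J$. So the derivatives of $\hat J$ up to order four have $L^1$ norm at most $Ce^{5\Omega^2}/|w_{12}|$. It follows that

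$$|J(t,u)|\le\frac{Ce^{5\Omega^2}}{|w_{12}|\,(1+t^2+u^2)^2},\qquad \|J\|_W\le\frac{Ce^{5\Omega^2}}{|w_{12}|}.$$

Since $|h(z)|\le C/(1+z^2)$, the autocorrelogram bound gives $\int|h(\Omega\tau)|\,c_{22}(d\tau)\le CAr_2/\Omega$. It also gives $v_i\le(1+2A)r_i$. Inequality 3.3 now reads

$$\varepsilon r_2\le\frac{C'Ar_2}{\Omega}+\frac{Ce^{5\Omega^2}}{|w_{12}|}\sqrt{(1+2A)\,r_1r_2\Big(\frac{\Delta_1}{r_1}+\frac{\Delta_2}{r_2}\Big)}$$

for an absolute constant $C'\ge1$. Choose $\Omega=2C'A/\varepsilon\ge1$, subtract the first term, and square. The factor $1+2A$ is absorbed by the exponential. □

**3.4 A Bound from Correlograms.** Suppose a third cell has refractory period $\delta$. Then $0\le\phi_\sigma*s_3\le\delta^{-1}+\sigma^{-1}$. Since $s_3$ is $\mathcal G$-measurable,

$$\mathbb E\big[(\phi_\sigma'*m_2)(\tau)\,(\phi_\sigma*s_3)(0)\big]=(\phi_\sigma'*\phi_\sigma*c_{32})(\tau),$$

and therefore

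$$\varepsilon\ge\frac{\sigma\,\sup_\tau|(\phi_\sigma'*\phi_\sigma*c_{32})(\tau)|}{r_2\,(\delta^{-1}+\sigma^{-1})}.$$

This is positive unless $c_{32}$ is flat. It may be substituted in inequality 3.5, whose right side increases with $\varepsilon$.

For model 2.2, both $A$ and the weights that maximize $\bar{\mathrm Q}$ can be computed from rates and correlograms. Suppose that $A$ is finite, the fitted $w_{12}$ is nonzero, and $c_{32}$ is not flat. Then the statistics used to fit the linear model certify that a nonlinear predictor does better for cell 1 or cell 2. The margin holds uniformly over all populations with those correlograms and that refractory period.

## 4 Examples

Throughout this section, $\sigma=1$.

**4.1 Sparse Pairs.** Let $m(t)=r(1+\zeta\cos(t+\theta_0))$, where $\theta_0$ is an observed uniform phase and $0\le\zeta\le\frac12$. Fix $0<w\le\frac12$. Generate Poisson pairs of spikes, one in each of two cells, at rate $wr$ and with lag density $\phi$. Add independent Poisson spikes at rate $m-wr$ to each cell.

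Given $s_2$ and $\theta_0$, a spike of cell 2 at time $t$ is paired with probability $wr/m(t)$. Hence

$$\mathbb E[s_1\mid\mathcal F_1]=m-wr+w\,\phi*\big((r/m)\,s_2\big).$$

The predictor $\lambda_1=m+w\,\phi*(s_2-m)$ thus has error $d_1=w\,\phi*[(r/m-1)(s_2-m)]$, so $\Delta_1\le Cw^2\zeta^2r$. The same holds for cell 2.

When $\zeta=0$ the linear model is exact, so the pairs allowed by proposition 1 do occur. When $\zeta>0$, we have $\varepsilon=2\zeta/(\pi\sqrt e)$ and may take $A=C(r+w^2)$. For $r\le\zeta$ and $w^2\le\zeta$, inequality 3.5 is therefore sharp up to a constant factor.

**4.2 Spike Trains That Carry Their Rates Exactly.** Larger examples need cells whose rates can be read from their spikes without noise. Logan (1984) showed how to place identical impulses so that low-pass filtering returns a given band-limited signal. Stealthy point processes have the analogous property for a constant rate (see, e.g., Björklund, 2026). Exact prediction requires in addition that the *mean* of the train equal the prescribed rate at all frequencies. The following lemma, proved in appendix C, gives both properties at once.

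Fix a real Schwartz function $K$ with $\hat K=1$ on $[-1,1]$, and put $K_B(t)=BK(Bt)$.

**Lemma 2.** *There is a constant $R_0$ with the following property. Let $B>0$ and $R\ge R_0B$, and let $\rho$ be continuous with $2R\le\rho\le8R$. There is a spike train $s$, determined by $\rho$ and two independent uniform phases $\theta,\eta\in\mathbb R/\mathbb Z$, such that:*

*(a) $\mathbb E\,s=\rho\,dt$.*

*(b) $s-\rho=(Y-K_B*Y)'$ for a random function $Y$ with $|Y|\le2$.*

*(c) Almost surely no spikes coincide. An interval of length $\ell\ge1/R$ contains on average at most $CR^2\tau\ell$ pairs of spikes within $\tau$ of each other.*

*(d) Replacing $(\rho,\theta,\eta)$ by $\big(\rho(\cdot+\tau),\ \theta+R\tau,\ \eta+\int_0^\tau(\rho-R)\big)$ replaces $s$ by $s(\cdot+\tau)$.*

By (b), $k*s=k*\rho$ whenever $\hat k$ is supported in $[-B,B]$.

Given jointly stationary rates $\rho_\alpha=r_\alpha+y_\alpha$, we apply the lemma to each cell with its own $R_\alpha$ and independent phases. By (a), (c), and (d), this gives a population whose cells are conditionally independent given the rates.

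In our examples $y_\alpha$ has a stationary primitive. Subtracting its value at time zero from $\eta_\alpha$ turns the motion of the phases into a linear flow on a torus, with frequencies $R_\alpha$ and $r_\alpha-R_\alpha$. We choose these rationally independent of each other and of the countably many eigenfrequencies of the ergodic flow that generates the $y_\alpha$. The population is then ergodic.

**4.3 Band-Limited Kernels.** Proposition 1 fails if no condition is placed on the kernels.

**Proposition 3.** *There is a band-limited Schwartz kernel $\psi$ such that, for every $n\geq 3$, some ergodic population of $n$ cells is predicted exactly by model 2.2 with $k_{\alpha\beta}=\psi/(n+1)$ for all $\alpha\ne\beta$. No other weights on $\psi$ are exact for this population.*

**Proof.** Let $\chi\ne0$ be a real Schwartz function with $\int\chi=0$ and spectrum in $[-\frac12,\frac12]$. Poisson summation gives $\sum_j\chi(t-j)=0$. Choose a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-\frac12,\frac12]$ and $\hat\psi=0$ outside $[-1,1]$.

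Independently for each $j\in\mathbb Z$, draw a bias uniformly from $[0,1]$ and toss $n$ coins $X_{1j},\dots,X_{nj}\in\{0,1\}$ with that bias. Laplace's rule of succession gives

$$\mathbb E[X_{\alpha j}\mid X_{\beta j},\ \beta\ne\alpha]=\frac{1+\sum_{\beta\ne\alpha}X_{\beta j}}{n+1}.$$

Set $y_\alpha(t)=\sum_jX_{\alpha j}\,\chi(t-j-t_0)$, with $t_0$ uniform on $[0,1]$. These functions are uniformly bounded, so lemma 2 applies with $B=1$ once the $r_\alpha$ are large.

Given $t_0$ and the coins and phases of the other cells, the mean rate of cell $\alpha$ is

$$r_\alpha+\frac1{n+1}\sum_{\beta\ne\alpha}y_\beta=r_\alpha+\frac1{n+1}\sum_{\beta\ne\alpha}(\psi*s_\beta-r_\beta).$$

The right side is $\mathcal F_\alpha$-measurable, so it equals $\mathbb E[s_\alpha\mid\mathcal F_\alpha]$. The weights are unique because the variables $y_\beta(0)$ have a nonsingular covariance matrix. □

**4.4 The Gaussian Kernel at High Rates.** The exponential factor in inequality 3.5 cannot be removed.

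**Proposition 4.** *For every $n\ge3$ and all sufficiently large $N$, there are an ergodic population of $n$ cells with rates in $[N,2N]$ and a gaussian linear model with all weights at least $1/(2n)$ such that*

$$\varepsilon=\frac1{\pi\sqrt e},\qquad A\le CN,\qquad \Delta_\alpha\le Ce^{-cN^2}\ \text{ for every }\alpha .$$

**Proof.** Let $\rho_\alpha(t)=r_\alpha(1+\frac12\cos(t+\theta_0))$ with a common uniform phase. Apply lemma 2 with $R_\alpha\in[3r_\alpha/16,\,r_\alpha/4]$ and $B=3N/(16R_0)\ge2$. By (b), each spike train determines $\theta_0$. Hence $\mathbb E[s_\alpha\mid\mathcal F_\alpha]=\rho_\alpha$ and $m_2=\rho_2$, which gives the value of $\varepsilon$.

Take $w_{\alpha\beta}=\sqrt e\,r_\alpha/((n-1)r_\beta)$ and $\bar\lambda_\alpha=(1-\sqrt e)\,r_\alpha$. Then

$$\lambda_\alpha-\rho_\alpha=\sum_{\beta\ne\alpha}w_{\alpha\beta}\,\phi*(s_\beta-\rho_\beta).$$

By (b), this is bounded in absolute value by $C\|\phi'-K_B*\phi'\|_1$. The transform of $\phi'-K_B*\phi'$ is $i\omega e^{-\omega^2/2}(1-\hat K(\omega/B))$, which vanishes on $[-B,B]$. This transform and its second derivative have $L^1$ norm at most $Ce^{-B^2/4}$. Thus $|\lambda_\alpha-\rho_\alpha|\le Ce^{-B^2/4}$, which bounds $\Delta_\alpha$. Together with (c), it also bounds $A$. □

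For fixed $n$, propositions 2 and 4 show that the infimum of $\Delta_1+\Delta_2$ under these constraints on the rates, weights, $\varepsilon$, and $A$ is $e^{-\Theta(N^2)}$.

## 5 Conclusion

Linear peer prediction with a gaussian kernel cannot be exact for a stationary population in which any cell is predicted from two or more peers. The obstruction comes from the diagonal term in the covariance of a point process, so no choice of spiking statistics removes it. Band-limited kernels can avoid it, because they ignore the high frequencies at which that term dominates.

The lower bound on the lost valuation has the right order for sparse pairs and the right exponent at high rates. We have not optimized its constants or shown that the dependence on $\varepsilon$ inside the exponential is best possible. The bound concerns expected valuations, and it leaves open how much training data a nonlinear model needs to realize the gain. Our band-limited examples are ergodic, but we do not know whether they can be chosen with summable correlations.

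## Appendix A: The Defect Is a Mean Squared Error

For a bounded predictor $f$, put $\mathcal L(f)=\mathbb E\int_0^1f\,(ds_\alpha-\lambda_\alpha dt)$. The gain from adding $f$ is $2\mathcal L(f)-\mathbb Ef(0)^2$. If $\Delta_\alpha<\infty$, optimizing over multiples of $f$ gives $\mathcal L(f)^2\le\Delta_\alpha\,\mathbb Ef(0)^2$. By the Riesz representation theorem, $\mathcal L(f)=\mathbb E[f(0)d_\alpha(0)]$ for a predictor $d_\alpha$. Bounded predictors are dense, so $\Delta_\alpha=\mathbb E\,d_\alpha(0)^2$.

Let $\nu=s_\alpha-(\lambda_\alpha+d_\alpha)\,dt$. Take a bounded $\mathcal F_\alpha$-measurable variable $Z$ with time shifts $Z_\tau$, and a continuous $g$ of compact support. For $f(t)=\int g(t-\tau)Z_\tau\,d\tau$, stationarity gives

$$0=\mathbb E\int_0^1f\,d\nu=\int\mathbb E\Big[Z\int\mathbf 1_{[0,1]}(t+\tau)\,g(t)\,\nu(dt)\Big]d\tau=\mathbb E\Big[Z\int g\,d\nu\Big].$$

This proves equation 2.1.

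## Appendix B: Mutual Prediction Constrains the Covariance

**Proof of Lemma 1.** Put $e_i=d_i-\mathbb E[d_i\mid\mathcal G]$, so that $\mathbb E\,e_i(0)^2\le\Delta_i$. Equations 2.1 and 3.1 give

$$\mathbb E[x_1\mid\mathcal F_1]=a*x_2+e_1,\qquad \mathbb E[x_2\mid\mathcal F_2]=w\,b*x_1+e_2 .$$

On a unit interval, the total variations of $x_i$ and $e_i$ have $L^2$ norms at most $2\sqrt{v_i}$ and $\sqrt{\Delta_i}$. By stationarity and Minkowski's inequality, convolution with $b$ multiplies these bounds by at most $\|b\|_1$. In particular, all pairings below are integrable.

We compute $\mathbb E[\langle J,(b*x_1)\otimes x_2\rangle\mid\mathcal G]$ in two ways. Conditioning first on $\mathcal F_1$ gives

$$\mathbb E\big[\langle J,(p*x_2)\otimes x_2\rangle+\langle J,(b*e_1)\otimes x_2\rangle\bigm|\mathcal G\big].$$

Conditioning first on $\mathcal F_2$ gives

$$\mathbb E\big[w\langle J,(b*x_1)\otimes(b*x_1)\rangle+\langle J,(b*x_1)\otimes e_2\rangle\bigm|\mathcal G\big],$$

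in which the first term vanishes by antisymmetry. Moving the convolution onto $J$ and symmetrizing shows that $\langle J,(p*x_2)\otimes x_2\rangle=\langle H,x_2\otimes x_2\rangle$. Therefore

$$\mathbb E[\langle H,x_2\otimes x_2\rangle\mid\mathcal G]=\mathbb E\big[\langle J,(b*x_1)\otimes e_2\rangle-\langle J,(b*e_1)\otimes x_2\rangle\bigm|\mathcal G\big].$$

Apply the Cauchy-Schwarz inequality on each unit square and sum. □

## Appendix C: Unbiased Encoding of a Rate

**Proof of Lemma 2.** Rescale time so that $B=1$, and take $R$ larger than a suitable absolute constant. Let $S(x)=\lfloor x\rfloor-x+\frac12$. If $\Lambda$ is continuous and strictly increasing, the times at which $\Lambda\in\mathbb Z$ form the spike train $(\Lambda+S(\Lambda))'$.

We superpose two such trains. The first cancels the low-frequency error of the second, and the second cancels the bias of the first. Write $\|V\|=\max_{0\le j\le2}\sup|V^{(j)}|$ and $C_0=\max_{0\le j\le2}\|K^{(j)}\|_1$.

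*Step 1: An oscillation estimate.* Let $\Gamma(V)=K*S(Rt+V)$. If the first two derivatives of $V$ and $\tilde V$ are bounded by $C_0$, then

$$\|\Gamma(V)-\Gamma(\tilde V)\|\le\frac CR\,\|V-\tilde V\|. \tag{C.1}$$

To see this, put $U=\tilde V-V$ and $\Lambda_z=Rt+V+zU$ for $z\in[0,1]$. Let $f$ be a reflected translate of $K$, $K'$, or $K''$. If $S$ were smooth, integration by parts would give

$$\partial_z\int fS(\Lambda_z)\,dt=-\int S(\Lambda_z)\Big(\frac{fU}{\Lambda_z'}\Big)'dt .$$

This has absolute value at most $C\|U\|/R$, because $\Lambda_z'\ge R/2$ and $|\Lambda_z''|\le C_0$. Integrate over $z$, and approximate $S$ almost everywhere by smooth functions bounded by $\frac12$.

*Step 2: The first train.* Let $F$ be measurable with $|F|\le\frac12$. By inequality C.1, the map $V\mapsto-\Gamma(V+\theta)-K*F$ is a contraction of the ball $\|V\|\le C_0$. Its fixed point $V_{\theta,F}$ is 1-periodic in $\theta$. The first train is defined by

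$$\Lambda(t)=Rt+\theta+V_{\theta,F}(t).$$

Put $G_{\theta,F}=V_{\theta,F}+K*F=-\Gamma(V_{\theta,F}+\theta)$. Applying inequality C.1 and absorbing the term in $G$ on the right gives

$$\|G_{\theta,F}-G_{\tilde\theta,\tilde F}\|\le\frac CR\big(|\theta-\tilde\theta|+\|K*(F-\tilde F)\|\big). \tag{C.2}$$

*Step 3: Its bias.* Fix $t$ and $F$. By inequality C.2, $\Lambda(t)$ increases continuously with $\theta$, with slope at least $\frac12$, and it gains 1 per period. Let $\theta^*=\theta^*(t,F)\in\mathbb R$ be its zero. For $\theta^*<\theta<\theta^*+1$ we have $\lfloor\Lambda(t)\rfloor=0$, so $V_{\theta,F}(t)+S(\Lambda(t))=\frac12-Rt-\theta$. Averaging over this period,

$$\int_0^1\big[V_{\theta,F}(t)+S(\Lambda(t))\big]d\theta=-Rt-\theta^*=M_F(t)-(K*F)(t), \tag{C.3}$$

where $M_F(t)=G_{\theta^*(t,F),F}(t)$. The slope bound also gives

$$|\theta^*(t,F)-\theta^*(\tilde t,\tilde F)|\le C\big(R|t-\tilde t|+\|K*(F-\tilde F)\|\big).$$

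Clearly $|M_F|\le C_0$. By the last estimate and inequality C.2, $M_F$ is Lipschitz with an absolute constant $C_1$, and

$$\sup|M_F-M_{\tilde F}|\le\frac CR\,\|K*(F-\tilde F)\|. \tag{C.4}$$

*Step 4: The second train.* Let $P(t)=\int_0^t(\rho-R)$. Let $\mathcal D$ be the set of $C_1$-Lipschitz functions bounded by $C_0$, which is complete in the supremum norm. For $D\in\mathcal D$, the function $P+D+\eta$ has slope in $[R/2,8R]$ and defines the second train. Put $F_{\eta,D}=S(P+D+\eta)$.

If $\sup|D-\tilde D|=\delta$, then $|F_{\eta,D}-F_{\eta,\tilde D}|\le\delta$ except where $P+D+\eta$ is within $\delta$ of an integer. By the slope bounds, the exceptional set has measure at most $C\delta$ in each unit interval. Hence $\|K*(F_{\eta,D}-F_{\eta,\tilde D})\|\le C\delta$. By inequality C.4, the map

$$D\mapsto-\int_0^1M_{F_{\eta,D}}\,d\eta$$

is a contraction of $\mathcal D$. Let $D$ be its fixed point, and let $s$ be the sum of the two trains, with $F=F_{\eta,D}$ in step 2.

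*Step 5: Verification.* Put $Z=S(\Lambda)+F$, so that $|Z|\le1$ and $V=-K*Z$. Then

$$s-\rho=(D+V+Z)'=(D+Z-K*Z)'.$$

By equation C.3, the average of $D+V+Z$ over $\theta$ is $D+M_F-K*F+F$. The average of this over $\eta$ is zero, because $F$ averages to zero and $D$ is the fixed point. This proves (a). It also shows that $D=-(\mathbb EZ-K*\mathbb EZ)$, which gives (b) with $Y=Z-\mathbb EZ$.

Within each train, spikes are at least $1/(8R)$ apart. Given $\eta$, the second train is fixed, and by equation C.3 the first has mean density $R+(M_F-K*F)'\le2R$. These two facts give (c).

Finally, the substitution in (d) carries each fixed-point equation to its time translate. Uniqueness of the fixed points gives (d). □
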